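# Bear No False Witness: Stochastic & Adversarial Contextual Bandits among Liars

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who face the same bandit can divide the work of exploring its $K$ arms. We ask whether they still can when they compete with a large class of $M$ policies and an unknown set of agents lies. Christiano (2016) raised this problem and predicted that, without stochastic assumptions, the regret per agent over $T$ decisions must be of order $\sqrt{KT}$, as if there were no cooperation. We show that the answer depends on whether honest agents observe the same realized losses. If their losses are independent, the prediction holds up to a logarithmic factor, even when the data are i.i.d. and 99% of the agents are honest. If their losses are common and public randomness is available, the barrier disappears, even against an adaptive adversary and a lying majority. With $h$ honest agents among $n$, each has regret $\tilde O\big(\sqrt{(K+n)T\ln M/h}+(n/h)^2\big)$. For any constant honest fraction this matches, up to logarithmic factors, the best regret the honest agents could attain if they knew one another. The algorithm builds on the estimator of Celis and Salehi for learning from neighbors. It applies that estimator to losses and to gains together, so that false values cancel.

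## 1 Introduction

A navigation service learns which roads are slow from the drivers who take them. A marketplace learns which sellers suit which orders from the buyers who try them. Such systems are useful because no single user has to try every option. They are also easy to join, and some users report whatever serves their own ends. This raises a question: *can honest users share the cost of exploration when they do not know who else is honest?*

Suppose there are $K$ arms, and that each user wants to do as well as the best of $M$ policies, or *experts*. Alone, she can attain regret $O(\sqrt{KT\ln M})$ in $T$ rounds [ACFS02]. The factor $K$ is the cost of exploration. Celis and Salehi [CS17] showed, for ordinary bandits, how truthful neighbors remove it: each observation is divided by the probability that *at least one* individual makes it. This estimator is fragile, since a false report about a rarely played arm receives a very large weight.

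Two earlier approaches tolerate a lying majority. Awerbuch and Kleinberg [AK08] share the exploration, but need about as many honest users as there are alternatives to compete with. This excludes large classes of experts. Christiano [Chr16] handles large classes under full information and lists contextual bandits as an open question. He expects that "without some additional stochastic assumptions" the total regret of $n$ users over $N$ decisions must be $\Omega(\sqrt{KnN})$. With $N=nT$, this is $\sqrt{KT}$ per user.

We prove this bound up to a logarithmic factor, and show that i.i.d. data do not avoid it. We then show that the assumption made in [CS17] does: users who try the same arm at the same time see the same loss. This idealizes drivers on one road, whereas independent losses model buyers who receive different parcels.

### 1.1 Summary of Our Results

There are $n$ agents, $K\ge2$ arms, $M$ experts and $T$ rounds. In round $t$, expert $x$ publicly recommends a *plan* $x(t)$, which is a set of $m$ arms. An agent who plays a plan sees the loss in $[0,1]$ of each of its arms and suffers their average. Contextual bandits are the case $m=1$. Larger $m$ covers the choice of an $m$-link route with feedback on each link.

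The regret of agent $u$ is
$$R_u=\max_x\ \mathbb E\Big[\sum_{t=1}^T\big(\text{loss of }u\text{ in round }t\big)-\big(\text{loss of }x(t)\text{ for }u\big)\Big].$$

**The Model.** A set $H$ of honest agents is fixed in advance. They follow the algorithm. The others, the *liars*, collude and act arbitrarily. All agents have

1. a public board on which they post under their own names, in two phases per round;
2. a *beacon*, which supplies fresh public random numbers in each round;
3. a number $h\le |H|$.

On the other hand, an honest agent

4. does not know who else is honest, and cannot count on an honest majority;
5. cannot hide anything from the liars except her private coin flips of the current round.

The liars know $H$ and the losses. In each phase they may read the honest posts before writing their own.

In the *stochastic* setting, losses are drawn independently for each agent from a common law. In the *adversarial* setting, all honest agents face one vector $\ell(t)\in[0,1]^K$. An adversary who knows the entire past chooses this vector and the advice, before the beacon is read in that round.

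**Remark 1.1.** Truthful agents with other loss vectors can be counted as liars. Our upper bound therefore holds at once for every community of at least $h$ agents with common losses.

**The Lower Bound in the Stochastic Setting.** If an $\varepsilon$ fraction of the agents may lie, every honest agent can be forced to have regret $\Omega(\varepsilon\sqrt{KT/\ln n})$ (Theorem 3.1). The instance is i.i.d., has polynomially many experts, and is a special case of Christiano's model.

**The Algorithm in the Adversarial Setting.** Our algorithm EXPA gives every honest agent regret
$$\tilde O\Big(\sqrt{\tfrac{K/m+n}{h}\,T\ln M}+(n/h)^2\Big)$$
(Theorem 4.1), where $\tilde O$ hides powers of $\ln(nKT)$. For example, if 1% of the agents are honest and $n\ge K$, this is the full-information rate $\tilde O(\sqrt{T\ln M})$. For $m=1$ and any constant honest fraction, the bound is optimal up to logarithmic factors (Proposition 4.2). We do not determine the optimal rate when $n\gg h+K$.

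## 2 Related Work

For *cooperative bandits with truthful agents*, we use the estimator of [CS17] and their bound on its second moment. The same estimator appears in [CGMM16]. Neither paper allows false reports.

In *collaborative learning with a lying majority*, [AK08] obtain small average regret in polylogarithmic time, even with noisy costs. Theorem 3.1 shows that such a guarantee cannot extend from arms to large classes of experts. Christiano's thesis [Chr17] extends [Chr16] to contextual bandits, so we claim no novelty for the upper bound in his model. We include a short proof of it (Proposition 3.2), using the specialist technique of [FSSW97, KAW12], to show that Theorem 3.1 is tight. We know of no earlier proof of the lower bound. Nor do we know of an algorithm that tolerates a lying majority, removes the factor $K$, and is logarithmic in $M$.

*Stochastic bandits with malicious agents* are studied in [VSS21, MAPH22]. For linear bandits with an honest majority, [MAPH22] prove a lower bound of $\Omega(\varepsilon\sqrt T)$, which does not grow with the number of arms. Our proof follows the principle from robust statistics that contamination can make two nearby laws identical [CGR18]. We carry it out online, against interactive protocols.

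Three further ideas in EXPA have precedents. Producing a short list of candidates and choosing among them with trusted data is the approach of [CSV17]. Spot checks arranged in a tree are used for peer evaluation in [dAFPS16]. Selecting among learners by their observed performance is the subject of [ALNS17].

## 3 Technical Overview for the Stochastic Setting

Let $m=1$. In each round, every expert recommends an independent uniformly random arm. The arm recommended by one expert $x^\star$ has Bernoulli loss with mean $\frac12-\Delta$. Every other arm has Bernoulli loss with mean $\frac12$.

**Theorem 3.1.** *Let $\varepsilon\in(0,\frac12]$ and $\lambda=\ln(100n)$. Suppose $T\ge12K\lambda$ and $M\ge600\,nT\ln K$. For every algorithm there are such an instance, a set of at most $\varepsilon n$ liars, and a strategy for them, under which every honest agent has*
$$R_u\ge\frac{\varepsilon}{200}\sqrt{\frac{KT}{\lambda}}.$$
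*This holds with unlimited communication, and also if the agents act one at a time within each round.*

Until $x^\star$ is found, an agent plays its arm in about $T/K$ rounds. Her own data are then only slightly more likely under $x^\star$ than under pure noise. The liars distort their data by the complementary amount. With high probability the whole interaction then looks like pure noise, so pooling the data reveals nothing. The proof is in Appendix B.1.

In the bandit version of Christiano's model, decisions are made one at a time by an arbitrary sequence of agents. Each decision has its own advice and loss vector. For constant $\varepsilon$, Theorem 3.1 gives total regret $\Omega(\sqrt{KnN/\ln n})$ over $N=nT$ decisions. When $\ln M\le n$, this is tight up to the factor $\sqrt{\ln n}$.

**Proposition 3.2.** *In that model, there is an algorithm under which the total expected regret of the honest agents against any fixed expert is at most $\sqrt{2KN(\ln M+n\ln2)}$.*

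## 4 Technical Overview for the Adversarial Setting

### 4.1 Preliminaries

Exponential weights on a finite set $S$ starts from the uniform distribution and sets $w_{t+1}(e)\propto w_t(e)\exp(-\eta z_t(e))$. For nonnegative vectors $z_t$ and every $e\in S$, it satisfies the standard bound
$$\sum_t\langle w_t,z_t\rangle-\sum_t z_t(e)\le\frac{\ln|S|}{\eta}+\frac\eta2\sum_t\langle w_t,z_t^2\rangle.\tag{1}$$

Suppose that $G$ independent draws each contain arm $j$ with probability $p_j>0$. At least one contains it with probability $p'_j=1-(1-p_j)^G$, and the estimator of [CS17] divides the observation by $p'_j$. Their inequality $\prod_i(1-q_i)\le1/(1+\sum_iq_i)$, valid for $q_i\in[0,1]$, gives
$$\frac{p_j}{p'_j}\le\frac1G+p_j.\tag{2}$$
We use (2) twice. It bounds the second moment, as in [CS17], and it bounds the harm done when an observation is discarded.

### 4.2 Formal Statement of Results

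Let $L=\lceil2\ln(2nKT)\rceil$.

**Theorem 4.1.** *In the adversarial setting, if the honest agents use EXPA, then whatever the liars do, every honest agent has*
$$R_u\le17\sqrt{L\,\frac{K/m+n}{h}\,T\ln(nM)}+O\big(L^6(n/h)^2\big).$$
*The computation per round is polynomial in $n$, $K$ and $M$.*

**Proposition 4.2.** *Let $m=1$, $M\ge K$, $d=\lfloor\ln M/\ln K\rfloor$ and $T\ge d(1+K/h)$. Even if the $h$ honest agents know one another, for every algorithm there is an instance on which one of them has regret $\Omega\big(\sqrt{(1+K/h)\,dT}\big)$.*

The two bounds agree up to logarithmic factors when $n=O(h+K)$ and $T\ge(n/h)^3$. Proposition 4.2 is proved in Appendix A.3.

### 4.3 The EXPA Algorithm

The algorithm has two parts.

1. *Certify observations.* A few agents act as judges. Each judge certifies almost all observations, and some honest judge certifies only true ones. No one knows which judge that is.
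2. *Make lies cancel.* We run exponential weights on pairs (judge, expert). A pair is charged the estimated loss of its expert plus the estimated average gain under its judge. False values can then move weight among the experts of one judge, but cannot lower that judge's average charge. Judges are compared in audit rounds, which use no reports at all.

If $h<16L$, each agent runs exponential weights alone, dividing each loss she sees by the probability that she sees it. By (1) her regret is at most $\sqrt{2(K/m)T\ln M}$, which is within Theorem 4.1. Otherwise, let $G$ be the power of two with
$$\frac{h}{32L}<G\le\frac h{16L},$$
and fix a complete binary tree with $G$ leaves.

**Roles.** At the start, the beacon gives each agent an independent role. With probability $\frac12$ she is a *scout*. Otherwise she is an *inspector* of a uniformly random node. The inspectors of the root are the *judges*, and $k$ denotes their number. If some node has no inspector, the agents play arbitrarily.

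**Play.** Each honest agent holds a distribution $w_t$ on pairs $(r,x)$ of a judge and an expert, initially uniform. In each round the beacon sends every scout to an independent uniformly random leaf. Independently, it tosses a fair coin to select the type of the round.

- In an *audit round*, the beacon is used to draw one pair $(r_t,x_t)\sim w_t$. Everyone plays $x_t(t)$.
- In an *exploration round*, the beacon is used to draw an independent pair from $w_t$ for each leaf. The leaf receives the plan of the expert drawn. Each scout plays the plan of her leaf. Each inspector privately picks a uniformly random leaf in the subtree of her node and plays its plan.

In an exploration round, the scouts and the inspectors of leaves post their $m$ losses in the first phase. The other inspectors post their chosen leaf and its losses in the second phase. Missing or malformed posts are replaced by fixed defaults.

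**Opinions.** In an exploration round, an inspector $v$ has an *opinion* $\rho^v_i$ about each leaf $i$ in her subtree. It is a finitely supported distribution on $[0,1]^m$.

If $v$ inspects the leaf $i$ itself, $\rho^v_i$ is the point mass on her report. Otherwise, let $I$ be the set of inspectors of the child node on the path to $i$, and put
$$\rho^v_i=\sum_{v'\in I}\mu^v(v')\rho^{v'}_i,\qquad \mu^v(v')=\frac{e^{-\beta c^v(v')}}{\sum_{v''\in I}e^{-\beta c^v(v'')}},\qquad\beta=\frac1{3L}.$$
The charges $c^v$ start at zero. If $v$ posts leaf $i$ and losses $y$, then at the end of the round $c^v(v')$ increases by $1-\rho_i^{v'}(\{y\})$ for each $v'$ in the corresponding set $I$.

**Trust.** A scout who reports $y$ at leaf $i$ receives the penalty $1-\rho^r_i(\{y\})$ from judge $r$. The judge *trusts* her as long as her penalties from earlier rounds total less than $200L^3$.

A leaf is *disputed for $r$* if two scouts at that leaf, both trusted by $r$, give different reports. Otherwise its value for $r$ is the common report of its trusted scouts, or the zero vector if there are none.

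Let $O_j=1$ if arm $j$ lies in the plan of some leaf. Let $C^r_j=1$ if it lies in the plan of some leaf that is undisputed for $r$. Otherwise these indicators are zero. When $C^r_j=1$, let $y^r_j$ be the value of arm $j$ at the first such leaf.

**Estimates.** We omit $t$ where it is clear. Define
$$\pi_r=\sum_xw_t(r,x),\qquad p^r_j=\frac1{\pi_r}\sum_{x:\,j\in x(t)}w_t(r,x),\qquad p_j=\sum_r\pi_rp^r_j.$$
Thus $\sum_jp^r_j=\sum_jp_j=m$. Arms recommended by no expert are left out of all sums. In an exploration round, $O_j=1$ with probability $p'_j=1-(1-p_j)^G$. The loss and gain estimates are
$$\hat\ell^r_j=\frac{C^r_j\,y^r_j}{p'_j},\qquad\hat g^r_j=\frac{C^r_j\,(1-y^r_j)}{p'_j}.$$

Write $\ell(x)=\frac1m\sum_{j\in x(t)}\ell_j(t)$. The weights are updated with
$$z_t(r,x)=\begin{cases}\mathbf 1\{r=r_t\}\,\ell(x_t)/\pi_r&\text{in an audit round,}\\[4pt]\dfrac1m\displaystyle\sum_{j\in x(t)}\hat\ell^r_j+\frac1m\sum_jp^r_j\,\hat g^r_j&\text{in an exploration round,}\end{cases}$$
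at the rate $\eta=\sqrt{G\ln(nM)/((K/m+n)T)}$.

All honest agents hold the same $w_t$, by induction on $t$. An exploration update depends only on $w_t$, the advice, the beacon and the board. In an audit round they all play the same plan and see the same loss.

### 4.4 Proof of Theorem 4.1

Call the roles *good* if every node has an honest inspector and at least $h/4$ scouts are honest. For good roles, designate one honest inspector at each node, and let $r^\star$ be the one at the root. Let $F_t$ be the event that in round $t$ some leaf receives no honest scout trusted by $r^\star$. The following lemma is proved in Appendix A.2.

**Lemma 4.3.** *The roles are good with probability at least $1-1/T$. Given good roles:*

*(a) $\Pr[\bigcup_tF_t]\le1/T$;*

*(b) for every judge, honest or not, the number of disputed leaves summed over all rounds is at most $201L^3n$.*

Fix good roles and an expert $x$. Let $\mathbb E_t$ denote expectation given the past and the advice and losses of round $t$. In both types of round, the plan of each honest agent is distributed as that of an expert drawn from $w_t$. Her expected loss is therefore
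$$\bar\ell_t=\frac1m\sum_jp_j\ell_j(t).$$
We estimate the three sums in (1).

**The average charge.** In an audit round, $\langle w_t,z_t\rangle=\ell(x_t)$, which has mean $\bar\ell_t$. In an exploration round, $\hat\ell^r_j+\hat g^r_j=C^r_j/p'_j$, so the reported values cancel:
$$\langle w_t,z_t\rangle=\frac1m\sum_j\frac{p_jO_j}{p'_j}-D_t,\qquad D_t=\frac1m\sum_{r,j}\frac{\pi_rp^r_j}{p'_j}\,(O_j-C^r_j).$$
The first term has mean $1$. Setting $D_t=0$ in audit rounds, we get
$$\mathbb E_t\langle w_t,z_t\rangle=\tfrac12(\bar\ell_t+1)-\mathbb E_tD_t.\tag{3}$$

**The charge to $(r^\star,x)$.** The event $F_t$ is determined by the past and the placement of the scouts. Given the past, it is independent of the type of the round and of the plans drawn.

If $F_t$ does not occur, every leaf undisputed for $r^\star$ carries its true losses. Hence, whichever leaves the liars dispute,
$$\hat\ell_j^{r^\star}\le\frac{O_j\ell_j}{p'_j},\qquad\hat g_j^{r^\star}\le\frac{O_j(1-\ell_j)}{p'_j}.$$
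Put $a=\frac1m\sum_jp_j^{r^\star}\ell_j$. The mean of $z_t(r^\star,x)$ in an audit round is $a$. In an exploration round it is at most $\ell(x)+1-a$ if $F_t$ does not occur. If $F_t$ occurs, it is at most $2$, because both estimates are at most $O_j/p'_j$. So
$$\mathbb E_t\,z_t(r^\star,x)\le\tfrac12(\ell(x)+1)+\Pr\nolimits_t[F_t].\tag{4}$$

**The second moment.** In an audit round, $\langle w_t,z_t^2\rangle\le1/\pi_{r_t}$, which has mean $k$. In an exploration round, we use $(b+c)^2\le2b^2+2c^2$, Jensen's inequality, and $y^2+(1-y)^2\le1$:
$$\langle w_t,z_t^2\rangle\le\frac2m\sum_{r,j}\pi_rp^r_j\big((\hat\ell^r_j)^2+(\hat g^r_j)^2\big)\le\frac2m\sum_j\frac{p_jO_j}{(p'_j)^2}.$$
The last expression does not depend on the reports. By (2),
$$\mathbb E_t\langle w_t,z_t^2\rangle\le\frac k2+\frac1m\sum_j\frac{p_j}{p'_j}\le\frac k2+1+\frac K{mG}.\tag{5}$$

**The discarded observations.** At most $mG$ arms have $O_j=1$, so (2) always gives $D_t\le2$.

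In an exploration round, let $N_j\sim\mathrm{Bin}(G,p_j)$ be the number of leaves whose plan contains $j$. By a Chernoff bound, except with probability $Ke^{-L}\le1/T$, every arm with $Gp_j\ge8L$ has $N_j\ge Gp_j/2$. In that case (2) shows that every arm with $O_j=1$ satisfies
$$\frac{p_j}{p'_j}\le\frac{1+Gp_j}{G}\le\frac{9LN_j}{G}.$$

If $O_j-C^r_j=1$, all $N_j$ of these leaves are disputed for $r$. Each leaf has $m$ arms, and $\pi_rp^r_j\le p_j$. It follows that
$$D_t\le\frac{9L}G\sum_r\#\{\text{leaves disputed for }r\text{ in round }t\}.$$
By Lemma 4.3(b),
$$\mathbb E\sum_tD_t\le\frac{1809\,L^4nk}{G}+2.\tag{6}$$

**Combining the bounds.** Substitute (3)–(6) into (1). Use $k\le n$ and $\sum_t\Pr[F_t]\le1$, and multiply by two. Given good roles,
$$\mathbb E\sum_t\big(\bar\ell_t-\ell(x)\big)\le\frac{2\ln(nM)}\eta+\eta T\Big(\frac k2+1+\frac K{mG}\Big)+\frac{3618\,L^4nk}G+6.$$
Roles that are not good add at most $1$ to the regret. Finally, $\mathbb Ek=n/(4G-2)\le n/(2G)$ and $G\le n/16$, so $\mathbb Ek/2+1\le n/G$. With our choice of $\eta$,
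$$R_u\le3\sqrt{\frac{(K/m+n)\,T\ln(nM)}{G}}+O\Big(\frac{L^4n^2}{G^2}\Big).$$
The theorem follows from $G>h/(32L)$ and $3\sqrt{32}<17$. ∎

### 4.5 Comparison to Alternate Approaches

With a clear honest majority, one could take a majority vote at each leaf and apply the estimator of [CS17] unchanged. Judges are needed because the liars may outvote the honest scouts at every leaf.

One could also give each judge a separate learner, fed only by its own draws. The number of judges would then multiply the exploration term in the second moment. In EXPA these learners are neighbors in the sense of [CS17]: each uses all the draws and divides by the pooled probability $p'_j$. This is why $k$ and $K/(mG)$ are added in (5).

For a concrete comparison, take $m=1$, $n=K$, a constant honest fraction and $M=K^{10}$. Playing alone, or using Proposition 3.2, guarantees $\tilde O(\sqrt{KT})$ per agent. The requirement of [AK08] that the number of agents be comparable to $M$ fails. EXPA guarantees $\tilde O(\sqrt T)$, so its average regret is small after polylogarithmically many rounds.

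## 5 Conclusion & Future Work

With independent losses, a small constant fraction of liars prevents honest agents from sharing the exploration of a contextual bandit. This confirms the bound Christiano expected, up to a factor $\sqrt{\ln n}$. With common losses, any constant fraction of honest agents can share it fully, up to logarithmic factors.

Several questions remain. We do not know the optimal dependence on $n/h$ when $n\gg h+K$, or whether the beacon and the knowledge of $h$ are necessary. EXPA compares reports for exact equality, so the case of small independent noise is not covered. Routing with only end-to-end feedback is also open, since the usual estimator there has weights of both signs and discarding an observation is no longer safe.

## A Adversarial Bandits

### A.1 Accuracy of an Honest Judge

In an exploration round, the *error* of inspector $v$ at leaf $i$ is the mass that $\rho^v_i$ puts on vectors other than the true losses of that leaf's plan. Let $e^v_t$ be her average error over the leaves of her subtree. Set $e^v_t=0$ in audit rounds.

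**Lemma A.1.** *Given good roles, $\sum_te^{r^\star}_t\le50L^3$ with probability at least $1-4Ge^{-L}$.*

*Proof.* Let $X_t\in[0,1]$ be an adapted sequence with conditional means $\bar X_t$. Both
$$\exp\Big((1-e^{-\beta})\sum\bar X_t-\beta\sum X_t\Big)\quad\text{and}\quad\exp\Big(\beta\sum X_t-(e^\beta-1)\sum\bar X_t\Big)$$
are supermartingales. We have $1-e^{-\beta}\ge\beta/(1+\beta)$ and $e^\beta-1\le\beta(1+\beta)$. By Markov's inequality, each of the following fails with probability at most $e^{-L}$:
$$\sum\bar X_t\le(1+\beta)\Big(\sum X_t+\frac L\beta\Big),\qquad\sum X_t\le(1+\beta)\Big(\sum\bar X_t+\frac L\beta\Big).\tag{7}$$

Let $v$ be the designated inspector of an internal node. Fix a child of that node, with set of inspectors $I$ and designated inspector $v^\circ$. For $v'\in I$, let $\chi_t(v')\in[0,1]$ be the increase of $c^v(v')$ in round $t$.

The opinions are fixed by the end of the first phase, and the private leaf of $v$ is independent of everything posted until then. That leaf lies below the given child with probability $\frac12$. So, conditionally on the history up to the end of the first phase other than this private choice, $\chi_t(v')$ has mean $e_t^{v'}/2$.

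Let $a_t=\sum_{v'\in I}\mu_t^v(v')e_t^{v'}$. This is the average error of $v$ over the leaves below the child. By (7),
$$\tfrac12\sum a_t\le(1+\beta)\Big(\sum\langle\mu^v_t,\chi_t\rangle+\frac L\beta\Big),\qquad\sum\chi_t(v^\circ)\le(1+\beta)\Big(\tfrac12\sum e_t^{v^\circ}+\frac L\beta\Big).$$

The total weight $\sum_{v'\in I}e^{-\beta c^v(v')}$ starts at $|I|\le e^L$. In round $t$ it is multiplied by at most $\exp(-(1-e^{-\beta})\langle\mu_t^v,\chi_t\rangle)$. It is never smaller than the weight of $v^\circ$. Hence
$$\sum\langle\mu_t^v,\chi_t\rangle\le(1+\beta)\Big(\sum\chi_t(v^\circ)+\frac L\beta\Big).$$
The three inequalities together give
$$\sum a_t\le(1+\beta)^3\Big(\sum e_t^{v^\circ}+\frac{6L}\beta\Big).$$

Now $e^v_t$ is the average of $a_t$ over the two children, and an honest inspector of a leaf has error zero. The depth of the tree is $\log_2G\le L$. By induction up the tree,
$$\sum_te_t^{r^\star}\le(1+\beta)^{3L}\cdot L\cdot18L^2\le50L^3.$$
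We applied (7) twice for each of fewer than $2G$ edges. ∎

### A.2 Proof of Lemma 4.3

A given node has no honest inspector with probability at most $e^{-h/(4G)}\le e^{-L}$. By a Chernoff bound, the number $\sigma$ of honest scouts is below $h/4$ with probability at most $e^{-h/16}\le e^{-L}$. So the roles are good except with probability $2Ge^{-L}\le1/T$. Fix good roles, and note that $\sigma\ge4GL$.

(a) Consider one round and one leaf. The scouts are placed afresh, so each of the following has conditional probability at most $e^{-L}$.

- The leaf receives more than $2\sigma/G$ honest scouts. The Chernoff bound is $e^{-\sigma/(3G)}$.
- At least $\sigma/2$ honest scouts are trusted by $r^\star$ at the start of the round, and the leaf receives none of them. The bound is $e^{-\sigma/(2G)}$.

Except with probability $(2GT+4G)e^{-L}\le1/T$, neither event ever occurs and the bound of Lemma A.1 holds. Assume this.

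The penalty that $r^\star$ gives an honest scout equals the error of $r^\star$ at that scout's leaf. The penalties of all honest scouts over all rounds therefore total at most
$$\frac{2\sigma}G\sum_tG\,e_t^{r^\star}\le100\,\sigma L^3.$$
Thus at most $\sigma/2$ of them ever reach $200L^3$. At least $\sigma/2$ are trusted in every round, so no $F_t$ occurs.

(b) At a disputed leaf $i$, two trusted scouts report vectors $y\ne y'$. Their penalties add up to $2-\rho^r_i(\{y\})-\rho^r_i(\{y'\})\ge1$. A scout is at one leaf per round, and collects at most $200L^3+1$ in the rounds in which she is trusted. There are at most $n$ scouts. ∎

### A.3 Proof of Proposition 4.2

Let the liars stay silent. As in [SL16], split time into $d$ segments of $T'=\lfloor T/d\rfloor$ rounds, with zero loss in any remaining rounds. Include an expert for each of the $K^d\le M$ ways to choose one arm per segment. We use two independent-segment constructions.

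The proof of [ACFS02, Theorem 5.1] gives the following. For each $N$ there is a distribution over Bernoulli $K$-armed instances on which every learner with $N$ pulls has expected regret at least $\frac1{20}\min\{\sqrt{KN},N\}$ against the arm with the best mean. Draw such an instance with $N=hT'$ for each segment.

A single learner can simulate the $h$ agents by making their pulls in turn. When an arm repeats within a round, she passes on its first sample. Her expected regret is the sum of theirs. Since $T'\ge K/h$, the average regret per agent is at least $\frac d{20}\sqrt{KT'/h}$.

For the second construction, let the first two arms have losses $(0,1)$ or $(1,0)$ according to independent fair coins, and let all other arms have loss $1$. Each agent loses at least $T'/2$ per segment in expectation. By Khintchine's inequality, the better arm of a segment has expected loss at most $T'/2-\sqrt{T'/8}$. This gives regret at least $d\sqrt{T'/8}$.

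In each case, averaging yields a fixed loss sequence with the stated regret. The larger of the two bounds proves the claim. ∎

## B Stochastic Bandits

### B.1 Proof of Theorem 3.1

Put
$$\kappa=\frac\varepsilon2,\qquad\delta=e^{-\lambda}=\frac1{100n},\qquad s=\frac{3T}{2K},\qquad\Delta=\frac{\kappa}{\sqrt{72s\lambda}}\le\frac\kappa8.$$
Choose $x^\star$ uniformly at random. Make each agent a liar independently with probability $\kappa$. A liar will run the prescribed algorithm, but feed it invented losses.

The *transcript* consists of the advice, all random numbers used by the algorithm, and the losses fed to each agent's copy of it. Let $P_0$ be the law of $x^\star$ and the transcript when all these losses are fair bits. Under $P_0$, the transcript is independent of $x^\star$.

**The liars.** Call a decision a *hit* if its arm is $x^\star(t)$. Let $N_u$ be the number of hits of agent $u$. Define a process $Z_u$ that starts at $1$. At each hit of $u$, it is multiplied by $1+2\Delta$ if the loss fed to her is $0$, and by $1-2\Delta$ if it is $1$.

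Let $Z_u^-$ be this process stopped when it first exceeds $1+\kappa/2$. Then $Z_u^-\le(1+\kappa/2)(1+\kappa/4)\le1+\kappa$. Therefore
$$Y_u=\frac{1-(1-\kappa)Z_u^-}{\kappa}$$
is positive and starts at $1$. At each decision, its two possible next values average to its current value. A liar $u$ feeds her algorithm the bit $b$ with probability $Y_u^{\rm new}(b)/(2Y_u^{\rm old})$.

Given $x^\star$ and $H$, the transcript has density $\prod_{u\in H}Z_u\prod_{u\notin H}Y_u$ with respect to $P_0$, evaluated at the final time. Averaging over $H$ gives the density
$$\prod_u\big((1-\kappa)Z_u+\kappa Y_u\big),$$
which equals $1$ whenever no process has been stopped.

Let $E$ be the event that no process is stopped and $N_u\le s$ for all $u$. The true probability of $E$ is then exactly $P_0(E)$.

**The probability of $E$.** Call an expert *close* to a sequence of $T$ arms if they agree in more than $s$ rounds. For a fixed sequence, the experts are close independently. Each is close with probability at most $e^{-T/(12K)}\le\delta$, by a Chernoff bound.

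More than $2\delta M$ experts are therefore close with probability at most $e^{-\delta M/3}\le K^{-2T}$. Take a union bound over the $K^T$ sequences. Except with probability $K^{-T}\le0.01$, every sequence has at most $2\delta M$ close experts.

Under $P_0$, the expert $x^\star$ is uniform and independent of the advice and the arms played. Hence
$$P_0(N_u>s\text{ for some }u)\le0.01+2\delta n=0.03.$$

Next, $\ln Z_u\le2\Delta S_u$, where $S_u$ counts the hits of $u$ with loss $0$ minus those with loss $1$. Under $P_0$ this is a simple random walk indexed by the hits. Since $\ln(1+\kappa/2)\ge\kappa/3$, stopping requires $S_u\ge\kappa/(6\Delta)$. By the maximal form of Hoeffding's inequality, this happens within the first $s$ hits with probability at most
$$\exp\Big(-\frac{\kappa^2}{72\Delta^2s}\Big)=\delta.$$
A union bound over the agents gives $P_0(E)\ge0.96$.

**The regret.** By Markov's inequality, there are more than $\varepsilon n$ liars with probability at most $\frac12$. So there is a fixed pair $(x^\star,H)$, with at most $\varepsilon n$ liars, given which $E$ has probability at least $0.46$.

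For this pair, and because $s\le3T/4$, every honest agent has
$$R_u\ge\Delta\,\mathbb E[T-N_u]\ge0.46\,\frac{\Delta T}4=\frac{0.0575\,\varepsilon}{\sqrt{108}}\sqrt{\frac{KT}\lambda}\ge\frac\varepsilon{200}\sqrt{\frac{KT}\lambda}.$$
∎

### B.2 Proof of Proposition 3.2

Keep a public weight for each pair $(A,x)$ of a set of agents and an expert, initially $2^{-n}/M$. When agent $u$ makes decision $t$, let $q_t$ be the distribution on experts obtained by normalizing the weights of the pairs with $u\in A$.

She follows an expert drawn from $q_t$. She then posts a vector $\hat\ell_t$, equal on the arm played to its loss divided by its probability, and zero elsewhere. A liar may post any nonnegative vector. Put
$$b_t=-\frac1\eta\ln\sum_xq_t(x)\,e^{-\eta\hat\ell_t(x(t))},$$
and multiply the weight of each pair with $u\in A$ by $\exp\big(\eta(b_t-\hat\ell_t(x(t)))\big)$.

The total weight stays $1$, whatever is posted. The pair $(H,x)$ is updated only at honest decisions, so
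$$\sum_{t\text{ honest}}\big(b_t-\hat\ell_t(x(t))\big)\le\frac{\ln M+n\ln2}\eta.$$
At an honest decision the estimate is unbiased, and
$$b_t\ge\sum_xq_t(x)\Big(\hat\ell_t(x(t))-\frac\eta2\,\hat\ell_t(x(t))^2\Big).$$
The mean of $b_t$ is thus at least her expected loss minus $\eta K/2$. The total regret is at most $(\ln M+n\ln2)/\eta+\eta KN/2$, and optimizing $\eta$ gives the claim. ∎
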